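# OVERFITTING THRESHOLDS FOR EXACT AND STABLE BEST SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best subset selection with the corrected Akaike criterion (AICc), for $n$ observations of $p\sim\gamma n$ correlated Gaussian predictors. The global minimizer undergoes a sharp transition at $\gamma^*=1.542\ldots$. Below it, the test error is bounded. Above it, the minimizer has $n-d^*$ variables for an explicit constant $d^*$, and its test error is of order $n$. No stable search procedure suffers this failure, for any $\gamma$. Here stable means that replacing one observation changes $o(n)$ of the selected variables. We also determine how far stable search can overfit. With $(1-\delta)n$ variables, it cannot reduce the mean squared residual below $\exp(-(1+o(1))\ln^2(1/\delta))$ as $\delta\to0$, and a forward selection method attains this bound on pure noise.

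## 1. Introduction

Let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ be a design matrix and let $y=X\beta^0+\epsilon$ be the response. For a model $S\subseteq[p]$, let $\hat\beta_S$ be the least squares estimate supported on $S$, and let $\mathrm{RSS}(S)=\|y-X\hat\beta_S\|^2$. Gómez and Prokopyev (2019) show that the common information criteria lead to fractional problems

$$\min_S\ \frac{\mathrm{RSS}(S)}{g(|S|)},\tag{1}$$

and they give a mixed-integer method that solves (1) to global optimality. Their aim is to dispense with cross-validation and with a prescribed model size. We ask when the global optimum of (1) is a model worth computing.

There are old reasons for doubt. More extensive search has been observed to give worse predictors (Quinlan and Cameron-Jones 1995, Dietterich 1995), and subset selection is known to be unstable (Breiman 1996). In the simulations of Tian et al. (2019), AICc performs poorly for best subset selection unless its degrees of freedom are adjusted for the search. We prove that the penalty needed to prevent a breakdown depends on how (1) is solved, and we find the critical penalties.

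**Model.** The rows of $Z=[X,y]$ are independent $\mathcal N(0,\Gamma)$ vectors, and the noise variance is normalized to 1. We assume that $p/n\to\gamma\in(0,\infty)$ and that $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$ for a constant $\kappa$. Thus the design is well conditioned and the signal-to-noise ratio is bounded. No sparsity is assumed. The autoregressive instances of Gómez and Prokopyev (2019) are of this type, and we use their metric, the relative test error

$$\mathrm{Err}(S)=w_S'\Gamma w_S,\qquad w_S=(\hat\beta_S,-1)\in\mathbb R^{p+1}.$$

Unlike them, we also allow $p\ge n$.

**Criteria.** For $a>0$, let

$$\mathrm{Crit}(S)=\mathrm{RSS}(S)\,\exp\Big(\frac{2a|S|}{n-|S|-1}\Big),\tag{2}$$

with value $+\infty$ if $|S|>n-2$. The case $a=1$ is the AICc of Hurvich and Tsai (1989), whose pole is meant to rule out nearly saturated models. A model is *accepted* if its criterion value is at most that of the empty model. Any descent method started from the empty model returns an accepted model.

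The number of nearly saturated models grows at the exponential rate

$$h=h(\gamma)=\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1)$$

for $\gamma>1$. We set $h=0$ for $\gamma\le1$.

**Contributions and outline.** In Section 2 we show that exact minimization of (2) has bounded test error if $a>h$, and test error of order $n$ if $a<h$. For AICc the threshold is the root $\gamma^*=1.542\ldots$ of $h(\gamma)=1$. For example, if $p=2n$, the AICc-optimal model has exactly $n-7$ variables with probability tending to one, whatever the signal.

In Section 3 we show that accepted models found by stable search have bounded test error, for every $a>0$ and every $\gamma$. Above the threshold, stable procedures therefore miss the optimal value by an exponential factor, and their accepted models predict better than the optimum by a factor of order $n$.

In Section 4 we find the best fit attainable by stable search and the corresponding critical penalty, and we compare our results with earlier work. Section 5 concludes.

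## 2. Exact optimization

In this section we locate the transition for the global minimizer of (2). Throughout, $c$ and $C$ are positive constants depending only on $\gamma,\kappa,a$, and subscripts indicate further dependence. "Whp" means with probability tending to one. The matrix $\Gamma_T$ is the principal submatrix of $\Gamma$ indexed by $T$.

### 2.1. Preliminaries

Fix $S$, and let $d=n-|S|\ge1$. Let $\sigma_S^2\in[1,\kappa]$ be the variance of the response given the predictors in $S$. It is classical (Breiman and Freedman 1983, Leeb 2008) that $\mathrm{RSS}(S)$ and $\mathrm{Err}(S)$ are independent, with

$$\mathrm{RSS}(S)\sim\sigma_S^2\chi^2_d,\qquad \mathrm{Err}(S)\sim\sigma_S^2\big(1+\chi^2_{n-d}/\chi^2_{d+1}\big).\tag{3}$$

The second law uses the fact that $u'(G'G)^{-1}u\sim\|u\|^2/\chi^2_{d+1}$ for a fixed vector $u$ and a $(j+d)\times j$ standard Gaussian matrix $G$.

If $\xi\in\mathbb R^d$ is Gaussian with any mean and with covariance at least $vI$, then bounding its density gives

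$$\mathbb P(\|\xi\|^2\le x)\le\big(ex/(vd)\big)^{d/2}.\tag{4}$$

**Proposition 1.** *For each $\delta>0$ there is $c_\delta>0$ such that the following event $\Omega_\delta$ holds whp: $\|Z\|\le C\sqrt n$, and every submatrix of $Z$ whose numbers of rows and columns differ by at least $\delta n$ has all singular values at least $c_\delta\sqrt n$.*

*Proof.* The norm bound is standard. A submatrix with column set $T$ equals $G\Gamma_T^{1/2}$, where $G$ is standard Gaussian and $\|G\|\le\sqrt\kappa\|Z\|$. After transposing if necessary, $G$ is $r\times s$ with $r-s\ge\delta n$. A $\vartheta$-net of the unit sphere and (4) give

$$\mathbb P\big(\sigma_{\min}(G)\le\vartheta\sqrt n,\ \|G\|\le C\sqrt n\big)\le(3/\vartheta)^s\big(C\vartheta\sqrt{n/r}\big)^r\le C^n\vartheta^{\delta n}.$$

Take $\vartheta$ small and sum over the at most $2^{n+p+1}$ submatrices. □

On $\Omega_\delta$, every $S$ with $|S|+1\le(1-\delta)n$ satisfies

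$$c_\delta^2n\|w_S\|^2\le\mathrm{RSS}(S)\le Cn,\quad\text{and hence}\quad \mathrm{RSS}(S)\ge c_\delta^2n,\quad \mathrm{Err}(S)\le C_\delta.\tag{5}$$

### 2.2. Nearly saturated models

Let $N_d=\binom p{n-d}$. By (3) and (4), the smallest RSS among models of size $n-d$ is at least of order $N_d^{-2/d}$. We show that this order is attained.

**Proposition 2.** *Let $\gamma>1$, fix $d\ge1$, and let $M=M_n\to\infty$. Whp some model of size $n-d$ has $\mathrm{RSS}(S)\le(M/N_d)^{2/d}$.*

*Proof.* Constants in this proof may depend on $d$. We may assume $M\le n$, so that $t=(M/N_d)^{1/d}=e^{-(h/d+o(1))n}$.

Let $U_S$ be an $n\times d$ orthonormal basis of $\mathrm{span}(X_S)^\perp$, chosen as a function of $X_S$. Let $E_S$ be the event $\|U_S'y\|\le t$, and put $q_S=\mathbb P(E_S\mid X)\le Ct^d$.

Fix a large $R$, and call $S$ regular if $\|U_S'X\beta^0\|\le R$. Since $\mathbb E\|U_S'X\beta^0\|^2\le\kappa d$, at least half of the models are regular with probability at least $1-2\kappa d/R^2$. A regular model has $q_S\ge c_Rt^d$. So the number $Y$ of regular models for which $E_S$ occurs then satisfies $\mathbb E[Y\mid X]\ge c_RM/2$. We bound its conditional variance.

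*Close pairs.* Let $T\ne S$ and pick $i\in T\setminus S$. Let $r$ be the residual of $y$ on $T\setminus\{i\}$, which lies in a residual space of dimension $d+1$. Let $u$ be the projection of $x_i$ on the $d$-dimensional complement of $r$ in that space. Then $\mathrm{RSS}(T)^{1/2}\ge\|r\|\|u\|/\|x_i\|$. With $\vartheta=t^{1/(2d+2)}$, the event $E_T$ therefore implies one of

$$\|r\|\le t/\vartheta,\qquad \|u\|\le n\vartheta,\qquad \|x_i\|>n.$$

The first has probability at most $Ct^{d+1/2}$, and the third at most $e^{-cn^2}$. The columns of $Z$ other than $x_i$ determine $E_S$. Given those columns, the second event has probability at most $Cn\vartheta$ by (4). Hence $\mathbb P(E_S\cap E_T)\le Cn\vartheta t^d$.

Since $\vartheta$ is exponentially small, we can fix $\eta>0$ such that these probabilities, summed over all pairs with $1\le|T\setminus S|\le\eta n$, tend to zero.

*Distant pairs.* Let $j=|T\setminus S|>\eta n$. On $\Omega_{\eta/2}$, each unit vector $v$ in the range of $U_S$ satisfies

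$$c_{\eta/2}\sqrt n\le\|X_{S\cup T}'v\|=\|X_T'v\|\le C\sqrt n\ \mathrm{dist}(v,\mathrm{range}\,U_T).$$

So $\|U_S'U_T\|$ is bounded away from 1. Given $X$, the vectors $U_S'y$ and $U_T'y$ are jointly Gaussian, with identity covariances and cross-covariance $U_S'U_T$. For regular models their means are bounded. Comparing their joint density near the origin with the product of the marginals gives

$$\mathbb P(E_S\cap E_T\mid X)\le q_Sq_T\big(1+C_{R,\eta}\|U_S'U_T\|\big).\tag{6}$$

Next we show that $U_S'U_T$ is small on average. Let $v$ be a column of $U_S$. Let $B$ be the projection of $X_{T\setminus S}$ on $\mathrm{span}(X_{S\cap T})^\perp$, a space of dimension $j+d$ that contains $v$. Put $b=B'v$ and $B_0=(I-vv')B$. Then

$$\|U_T'v\|^2=\min_z\big\{(1-b'z)^2+\|B_0z\|^2\big\}=\big(1+b'(B_0'B_0)^{-1}b\big)^{-1}.$$

Given $X_S$, the vector $b$ is centered Gaussian with covariance at least $\kappa^{-1}I$, and it is independent of $B_0$. Let $\xi$ be an independent standard Gaussian vector. By Anderson's inequality, $b'(B_0'B_0)^{-1}b$ stochastically dominates

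$$\kappa^{-1}\xi'(B_0'B_0)^{-1}\xi\ \ge\ \kappa^{-1}\xi'(B'B)^{-1}\xi.$$

The matrix $B'B$ is Wishart with $j+d$ degrees of freedom and scale at most $\kappa I$. So the right side dominates $\kappa^{-2}\chi_j^2/\chi_{d+1}^2$. It follows that $\mathbb E\|U_S'U_T\|^2\le C/j$.

Summing the diagonal, close and distant terms, we obtain

$$\mathbb E\big[\mathbf 1_{\Omega_{\eta/2}}\mathrm{Var}(Y\mid X)\big]\le CM+o(1)+C_{R,\eta}M^2n^{-1/2}=o(M^2).$$

Chebyshev's inequality gives $\mathbb P(Y=0)\le2\kappa d/R^2+o(1)$. Let $R\to\infty$. □

### 2.3. The threshold

**Theorem 1.** *(i) If $h<a$, there are $\delta>0$ and $C_0$ such that whp every accepted model, including the minimizer of (2), has at most $(1-\delta)n$ variables and test error at most $C_0$.*

*(ii) If $h>a$, the minimum of (2) is $e^{-\Theta(n)}$ whp. Let $\hat S$ be any model whose criterion value is within a fixed factor of the minimum. Then whp*

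$$n-|\hat S|=d^*:=\Big\lceil\frac{h+a}{h-a}\Big\rceil,$$

*except that $d^*+1$ is also allowed when the fraction is an integer. Moreover, $\mathrm{Err}(\hat S)/n$ is bounded away from $0$ and $\infty$ in probability.*

*Proof.* (i) Whp $\|y\|^2\le2\kappa n$. An accepted model of size $n-d$ then satisfies

$$\mathrm{RSS}(S)\le t_d^2:=2\kappa n\exp\Big(-\frac{2a(n-d)}{d-1}\Big).\tag{7}$$

For a fixed model, (7) has probability at most $(2e\kappa n/d)^{d/2}e^{-a(n-d)}$. Given $\varepsilon>0$, choose $\delta$ so small that this is at most $e^{-(a-\varepsilon)n}$ for all $d\le\delta n$, and that at most $e^{(h+\varepsilon)n}$ models have $d\le\delta n$. If $2\varepsilon<a-h$, whp none of them is accepted. Now apply (5).

(ii) By (4) and a union bound, whp every model of every size $n-d$ has

$$\mathrm{RSS}(S)\ge(d/e)(n^2N_d)^{-2/d}.$$

Also $\ln N_d\le\ln\binom pn+Cd=hn+o(n)+Cd$. Hence, uniformly in $d\ge2$,

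$$\frac1{2n}\min_{|S|=n-d}\ln\mathrm{Crit}(S)\ \ge\ f(d)-o(1),\qquad f(d)=\frac a{d-1}-\frac hd.$$

Proposition 2 gives the matching upper bound for each fixed $d$. The difference $f(d+1)-f(d)$ has the sign of $h(d-1)-a(d+1)$. So $f$ decreases until $d^*$ and then increases to 0, with a tie only in the stated case. This proves the claims on the minimum and on $|\hat S|$.

Let $d\in\{d^*,d^*+1\}$. By Proposition 2, for a large constant $M$, the probability that $|\hat S|=n-d$ and $\mathrm{RSS}(\hat S)>(M/N_d)^{2/d}$ is arbitrarily small. By the independence in (3), the expected number of models of size $n-d$ with $\mathrm{RSS}(S)\le(M/N_d)^{2/d}$ and $\mathrm{Err}(S)\notin[n/R,Rn]$ is at most

$$CM\max_S\mathbb P\big(\mathrm{Err}(S)\notin[n/R,Rn]\big).$$

By (3), this tends to zero as $R\to\infty$, uniformly in $n$. □

*Remark 1.* Part (i) covers AICc throughout the regime $n>p$ of Gómez and Prokopyev (2019). Part (ii) applies to any solver run to a fixed relative optimality gap below 100%.

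## 3. Stable search

In this section we show that the failure in Theorem 1(ii) requires extreme sensitivity to the data.

### 3.1. Stability

A *selection rule* $A$ maps $Z$ to a subset of $[p]$. Let $\tilde Z$ be obtained from $Z$ by replacing a uniformly chosen row with an independent copy. A sequence of rules is *stable* if

$$\mathbb E\,|A(Z)\,\triangle\,A(\tilde Z)|=o(n).$$

There is no restriction on running time, and the rule may depend on $\Gamma$. A randomized rule uses the same seed on both inputs. In the proofs we take rules to be deterministic. Indeed, if a randomized stable rule succeeds with probability bounded away from zero, Markov's inequality provides seeds that preserve both properties.

*Remark 2.* Let $F(Z)\in\mathbb R^p$ be a polynomial map of degree $D=o(n)$ with $\mathbb E\|F\|^2=O(n)$. The Efron–Stein decomposition gives $\mathbb E\|F(Z)-F(\tilde Z)\|^2\le2(D/n)\mathbb E\|F\|^2$. So thresholding the coordinates of $F$ at independent uniform levels in $[0,1]$ is stable. Our results thus include lower bounds against low-degree algorithms.

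Given a stable rule, choose $\ell\to\infty$ so slowly that $\ell=o(n)$ and $\ell\,\mathbb E|A(Z)\triangle A(\tilde Z)|=o(n)$. Let $Z_0,Z_1,\dots$ be the stationary Markov chain in which one step consists of $\ell$ random row replacements. We call the sequence of replaced indices the *pattern*.

Put $K=\lceil2n/\ell\rceil=o(n)$. In $K$ steps at least $n/2$ distinct rows are replaced, except with probability at most $2^n2^{-2n}$. The state of the chain may also include an independent seed that is redrawn at every step.

The following device is due to Huang and Sellke (2025).

**Proposition 3.** *Let $\mathcal A$ be a set of states with probability at least a constant $q>0$. Let $\mathcal B$ be a symmetric set of pairs of states with $\mathbb P(Z_0,Z_1\in\mathcal A,\ (Z_0,Z_1)\notin\mathcal B)\to0$. If $N=o(n)$, then with probability $e^{-o(n)}$ all of $Z_0,\dots,Z_N$ lie in $\mathcal A$ and all consecutive pairs lie in $\mathcal B$.*

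*Proof.* The transition operator $P$ is a power of an average of conditional expectations, so it is self-adjoint and positive semidefinite. Hence $\langle\mathbf 1_{\mathcal A},P\mathbf 1_{\mathcal A}\rangle\ge q^2$.

Let $W$ be the operator obtained from $P$ by keeping only the transitions in $\mathcal B\cap(\mathcal A\times\mathcal A)$. It is self-adjoint, and $\langle1,W1\rangle\ge q^2-o(1)$. The probability in question is $\langle1,W^N1\rangle$. It is nonincreasing in $N$, so we may take $N$ even. Jensen's inequality for the spectral measure then bounds it below by $\langle1,W1\rangle^N$. □

### 3.2. Bounded test error for stable rules

**Theorem 2.** *For every $a>0$ and every $\gamma$, there are $\delta>0$ and $C_0$ with the following property. For every stable rule, whp either $A(Z)$ is not accepted, or $|A(Z)|\le(1-\delta)n$ and $\mathrm{Err}(A(Z))\le C_0$.*

*Proof.* Put $m=\lceil4(\gamma+1)/a\rceil$. We choose $\eta>0$ small, and then $\delta\le\eta$ much smaller. Say that $S$ *overfits* if $d=n-|S|\in[2,\delta n]$ and (7) holds. Note that $t_d/\sqrt n\to0$ uniformly as $\delta\to0$. By (5), it suffices to show that whp $A(Z)$ does not overfit.

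Suppose it overfits with probability bounded away from zero along a subsequence. Write $S_t=A(Z_t)$. By Proposition 3, the following event $\mathcal G$ has probability $e^{-o(n)}$: for all $t\le K$, the model $S_t$ overfits $Z_t$, the matrix $Z_t$ satisfies $\Omega_{1/4}$ and $\Omega_\eta$, and consecutive models differ in at most $\eta n$ variables.

Call $T$ *close* to $S_0$ if $|T\setminus S_0|\le2m\eta n$ and $|T|\ge(1-\delta)n$. Such a set differs from $S_0$ in at most $5m\eta n$ variables. For small $\eta$ there are thus at most $e^{an/8}$ close sets. We split $\mathcal G$ into two cases and show that both are exponentially unlikely.

*Case 1: $S_K$ is close to $S_0$.* Up to probability $2^{-n}$, the pattern provides $r=\lceil n/2\rceil$ rows of $Z_K$ that are independent of $Z_0$. Call them fresh. Condition on the pattern, on $Z_0$, and on the other rows of $Z_K$.

Fix a close set $T$ of size $n-d$. If $T$ overfits $Z_K$, some unit vector $w$ supported on $\bar T=T\cup\{p+1\}$ has $\|Z_Kw\|\le t_d$. On $\Omega_{1/4}$, the other rows have a kernel in $\mathbb R^{\bar T}$ of dimension $r-d+1$, and $w$ is within $Ct_d/\sqrt n\le1/2$ of it. So the fresh rows, restricted to this kernel, have a singular value at most $Ct_d$.

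An $r\times(r-d+1)$ standard Gaussian matrix satisfies $\mathbb P(\sigma_{\min}\le x)\le(e\sqrt r\,x/d)^d$ (Halko et al. 2011, Proposition A.3). The probability for $T$ is therefore at most

$$(Cn/d)^de^{-a(n-d)}\le e^{-an/2}.$$

Summing over close sets gives $e^{-3an/8}$.

*Case 2: $S_K$ is not close to $S_0$.* Let $U_0=S_0$ and $\tau_0=0$. For $i=1,\dots,m$, let $\tau_i$ be the first time after $\tau_{i-1}$ at which $|S_t\setminus U_{i-1}|\ge\eta n$. Put $T_i=S_{\tau_i}$ and $U_i=U_{i-1}\cup T_i$. Each $T_i$ contributes between $\eta n$ and $2\eta n$ new variables. Hence all $m$ times exist, and every $T_i$ is close to $S_0$.

Fix the pattern, the times and the sets. Let $\mathcal F_i$ be generated by the columns $U_i\cup\{p+1\}$ of all the matrices $Z_0,\dots,Z_K$. Work in $Z_{\tau_i}$, and write $J=T_i\setminus U_{i-1}$, $j=|J|$ and $d=n-|T_i|$. Let $r$ be the residual of $y$ on $T_i\setminus J$. By (5), on $\mathcal G$ the following $\mathcal F_i$-measurable event occurs:

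$$\mathrm{RSS}(T_i)\le t_d^2,\qquad\|r\|\ge c_\eta\sqrt n,\qquad\|X_J\|\le C\sqrt n.\tag{8}$$

Let $Q$ be the projection on the orthogonal complement of $y$ and $X_{T_i\setminus J}$. It is $\mathcal F_{i-1}$-measurable and has rank $j+d-1$.

On (8) we have $t_d\le\|r\|/2$, so the fitted coefficients $\beta_J$ satisfy $\|X_J\beta_J\|\ge\|r\|/2$ and $\|QX_J\beta_J\|\le t_d$. Thus some unit vector $u$ has

$$\|QX_Ju\|\le\vartheta\sqrt n,\qquad\vartheta=C_\eta e^{-a(n-d)/(d-1)}<1.$$

Given $\mathcal F_{i-1}$, the rows of $X_J$ are independent Gaussians with covariance at least $\kappa^{-1}I$. A $\vartheta$-net and (4) bound the conditional probability of (8) by

$$(3/\vartheta)^j(C\vartheta/\sqrt\eta)^{j+d-1}\le(C/\sqrt\eta)^{3\eta n}\,C_\eta^{\,d}\,e^{-a(n-d)}\le e^{-an/2}.$$

There are at most $n^m2^pe^{man/8}$ choices of times and sets. So Case 2 has probability at most $n^m2^pe^{-3man/8}\le e^{-n}$.

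Together, the two cases contradict $\mathbb P(\mathcal G)=e^{-o(n)}$. □

By (5), every stable rule has $\mathrm{Crit}(A(Z))\ge cn$ whp. When $h>a$, this exceeds the optimum by a factor $e^{\Omega(n)}$.

## 4. The critical penalty for stable search

For a model with $(1-\delta)n$ variables, the exponent in (2) is of order $1/\delta$. Theorem 2 shows that any multiple of it is enough for stable search. In this section we identify the correct order, $\ln^2(1/\delta)$, and its constant.

**Theorem 3.** *Let $\gamma>1$. There is $C$ such that the following holds for every sufficiently small fixed $\delta>0$, with $L=\ln(1/\delta)$.*

*(i) For every stable rule,*

$$\mathbb P\Big(|A(Z)|\le(1-\delta)n\ \text{ and }\ \mathrm{RSS}(A(Z))\le n\,e^{-L^2-CL\ln L}\Big)\to0.$$

*(ii) If $\Gamma=I$, there is a stable polynomial-time rule whose output $S$ whp satisfies*

$$|S|\le(1-\delta)n,\qquad\mathrm{RSS}(S)\le n\,e^{-L^2+CL\ln L},\qquad\mathrm{Err}(S)\ge L^2/2.$$

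### 4.1. Bottlenecks

A well-fitting model gives a sparse vector near the kernel of $Z$, and a stable rule moves this vector in small steps as rows are replaced. We show that if the fit is too good, there is a length scale at which this movement is impossible.

Halving $\delta$ changes $L^2$ by $O(L)$. For part (i) it therefore suffices to exclude models with $|S|\le(1-2\delta)n$ and $\mathrm{RSS}(S)\le\rho n$, where we set

$$\rho=e^{-L^2-15L\ln L},\quad s=\sqrt\rho/\delta,\quad b=s/\delta^2,\quad d=\lceil\delta n\rceil,\quad k=n-d.$$

Write $|v|_\Gamma=(v'\Gamma v/n)^{1/2}$, and from now on let $\mathrm{dist}$ refer to this norm. Let $\mathcal V$ be the set of $v\in\mathbb R^{p+1}$ with exactly $k$ nonzero entries and $\sqrt n/2\le\|v\|\le2\sqrt n$. For $v\in\mathcal V$, put

$$D_v(r)=d+\#\{i:0<|v_i|<r\}\in[\delta n,n].$$

Call $\alpha\in[b,1]$ a *bottleneck* of $v$ if

$$\int_b^\alpha D_v(r)\,\frac{dr}r\ \ge\ D\ln\frac{nL^4}D,\qquad\text{where } D=D_v(L\alpha).\tag{9}$$

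The left side measures how unlikely a perturbation of size $\alpha$ per coordinate is to produce such a good fit and so many small entries. The right side pays for choosing their positions.

**Proposition 4.** *Every $v\in\mathcal V$ has a bottleneck $L^{-i}$ with $1\le i\le M:=\lfloor\ln(1/b)/\ln L\rfloor$.*

*Proof.* Suppose not. Let $x_i=D_v(L^{-i})/n\in[\delta,1]$, which is nonincreasing in $i$, and let $y_i=x_i+\dots+x_M$. For $0\le i<M$, the failure of (9) at $\alpha=L^{-i-1}$ gives

$$(\ln L)\sum_{l=i+2}^Mx_l\le x_i\ln(L^4/x_i).$$

Since $x_{i+1}\le x_i$, it follows that $y_i\ln L\le x_i\ln(L^6/x_i)$.

As $x_i\ge e^{-L}$, this implies $y_i\le Lx_i$. Hence $z_i=\ln(L^7/y_i)$ is at least $\ln(L^6/x_i)$, and

$$z_{i+1}-z_i=-\ln(1-x_i/y_i)\ge x_i/y_i\ge(\ln L)/z_i.$$

So $z_{i+1}^2\ge z_i^2+2\ln L$, and $z_M^2\ge2M\ln L$. On the other hand, $y_M\ge\delta$ gives $z_M\le L+7\ln L$. Therefore

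$$L^2+15L\ln L-6L=2\ln(1/b)\le(L+7\ln L)^2+2\ln L,$$

which is false for large $L$. □

Define a measure on $\mathcal V$, and a function for each subspace $V$, by

$$\nu=\sum_{|T|=k}(2\pi)^{-k/2}\det(\Gamma_T)^{1/2}\,\mathrm{Leb}_{\mathbb R^T},\qquad\varphi_V(v)=b^de^{-n/2}\,\mathrm{dist}(v,V)^{-n}.$$

We will see that $\varphi_V$ bounds the density of a new solution when the earlier solutions span $V$.

**Proposition 5.** *Fix $m$ and $\alpha\in[b,1]$, and let $\dim V\le m$. The $\nu$-integral of $\varphi_V$ over all $v\in\mathcal V$ that have bottleneck $\alpha$ and satisfy $\alpha\le\mathrm{dist}(v,V)\le2\alpha$ is at most $n^{O(1)}e^{-d}$, uniformly in $V$.*

*Proof.* Take nets of mesh $\alpha/n$ in a bounded ball of $V$ and in $[\alpha,3\alpha]$. They give $n^{O(1)}$ pairs $(\bar v,\bar\alpha)$ such that every $v$ in the region satisfies, for one of them,

$$|v-\bar v|_\Gamma\le\bar\alpha\le(1+2/n)\,\mathrm{dist}(v,V).$$

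Fix this pair and the value $D=D_v(L\alpha)$. Substitute $x=v/\bar\alpha$, and put $\bar x=\bar v/\bar\alpha$ and $z=x-\bar x$. Since $z'\Gamma z\le n$,

$$\varphi_V(v)\,d\nu(v)\le e^2(b/\alpha)^d\,e^{-z'\Gamma z/2}\,d\nu(x).\tag{10}$$

Let $T$ be the support of $v$, let $J=\{i\in T:|v_i|<L\alpha\}$, and let $T_1=T\setminus J$. The left side of (9) equals

$$d\ln\frac\alpha b+\sum_{i\in J}\ln\max\Big\{1,\frac\alpha{\max(|v_i|,b)}\Big\}.$$

Since $|J|\le D$, condition (9) implies

$$(b/\alpha)^d\le L^{-D}\prod_{i\in J}\psi(x_i),\qquad\psi(t)=\frac D{nL^3}\max\Big\{1,\frac\alpha{\max(\bar\alpha|t|,b)}\Big\}\mathbf 1_{\{|t|\le L\}}.\tag{11}$$

As $\ln(1/b)\le L^2$, we have $\int\psi\le CD/(nL)$.

Let $B=\{i:|\bar x_i|\ge L/6\}$ and $\Delta=(T_1\setminus B)\cup(B\setminus T)$. The disjoint sets $J$ and $\Delta$ determine $T$. Coordinates in $T_1$ have $|x_i|\ge L/3$, so $|z_i|\ge L/6$ for every $i\in\Delta$.

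Obtain $\Gamma^\Delta$ from $\Gamma$ by subtracting $1/(2\kappa)$ from the diagonal entries indexed by $\Delta$. Then $\Gamma^\Delta\succeq\Gamma/2$, and

$$z'\Gamma z\ge z'\Gamma^\Delta z+|\Delta|L^2/(72\kappa).$$

The modification has rank $|\Delta|$, so

$$\det\Gamma^\Delta_{T_1}\ge2^{-|\Delta|}\det\Gamma_{T_1}\ge2^{-|\Delta|}\kappa^{-|J|}\det\Gamma_T.$$

For fixed $(J,\Delta)$, insert (11) into (10). The integral of $e^{-z'\Gamma^\Delta z/2}$ over $x_{T_1}$ is at most $(2\pi)^{|T_1|/2}\det(\Gamma^\Delta_{T_1})^{-1/2}$, whatever the other coordinates are. Integrating next over $x_J$ gives at most

$$e^2L^{-D}\Big(\sqrt\kappa\int\psi\Big)^{|J|}\Big(\sqrt2\,e^{-L^2/(144\kappa)}\Big)^{|\Delta|}\le e^2L^{-D}(D/n)^{|J|+|\Delta|}.$$

Here we used $D/n\ge e^{-L}$ and took $L$ large. The sum over $(J,\Delta)$ is at most $e^2L^{-D}(1+2D/n)^{p+1}\le e^{2-D}$, and $D\ge d$. □

### 4.2. Proof of the lower bound

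*Proof of Theorem 3(i).* Say that the rule *succeeds* if $\Omega_\delta$ holds and $S=A(Z)$ has $|S|\le(1-2\delta)n$ and $\mathrm{RSS}(S)\le\rho n$. Suppose that a stable rule succeeds with probability bounded away from zero along a subsequence. Write $\bar Z=Z/\sqrt n$.

*Step 1: stable coefficients.* Let $w=(\beta,-1)$ minimize

$$F(w)=\|\bar Zw\|^2+c_\delta^2\|w\|^2+n^{-1/2}\sum_{j\notin S}|\beta_j|.$$

On success, (5) gives $F(w)\le F(w_S)\le2\rho$. If $j\notin S$ and $\beta_j\ne0$, the optimality conditions give $|x_j'Zw|\ge\sqrt n/2$. There are at most $4\|Z\|^2\|Zw\|^2/n\le C\rho n$ such indices. So $w$ has at most $k$ nonzero entries.

Let $w_0,w_1$ be the minimizers for $Z_0,Z_1$, and let $R$ be the set of replaced rows. Adding the two strong convexity inequalities gives

$$2c_\delta^2\|w_0-w_1\|^2\le\|(\bar Z_1w_0)_R\|^2+\|(\bar Z_0w_1)_R\|^2+\sqrt{|S_0\triangle S_1|/n}\,\big(\|w_0\|+\|w_1\|\big).$$

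Comparison with $\beta=0$ shows that $\|w_0\|$ and $\|w_1\|$ are bounded in probability. Given $R$, the rows $R$ of $Z_1$ are independent of $w_0$, and the rows $R$ of $Z_0$ are independent of $w_1$. Since $|R|=o(n)$, the right side tends to zero in probability.

Put $u=\sqrt n\,w/\|w\|$. As $\|w\|\ge1$, one step of the chain changes $u$ by $o_P(\sqrt n)$. On success, $\|\bar Zu\|^2\le2\rho n$.

*Step 2: smoothing.* On success, extend the support of $u$ to a set $T$ of size $k$. Using a standard Gaussian seed $\xi\in\mathbb R^k$, put

$$v=u+sH^{-1/2}\xi\in\mathbb R^T,\qquad H=\bar Z_T'\bar Z_T+\delta^2\Gamma_T.$$

We claim that whp, simultaneously for all $T$ of size $k$,

$$\det H\le e^{-n}(C/\delta)^d\det\Gamma_T.\tag{12}$$

For fixed $T$, the ratio of the determinants is $\det(G'G/n+\delta^2I)$, with $G$ an $n\times k$ standard Gaussian matrix. Its logarithm has mean at most

$$\ln\mathbb E\det(G'G/n)+\delta^2n\,\mathbb E\,\mathrm{tr}(G'G)^{-1}=\ln\frac{n!}{d!\,n^k}+\frac{\delta^2nk}{d-1}\le-n+dL+Cd.$$

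The logarithm is also a $(1/\delta)$-Lipschitz function of $G$. So it exceeds its mean by $d$ with probability at most $e^{-d^2\delta^2/2}$, and a union bound proves (12).

Call a state $(Z,\xi)$ *good* if the rule succeeds, (12) holds, and $\|\xi\|^2\le2n$. In a good state, almost surely,

$$v\in\mathcal V,\qquad|v-u|_\Gamma\le\sqrt2\,s/\delta,\qquad\|\bar Zv\|^2\le\big(s\|\xi\|+\sqrt{2\rho n}\big)^2\le s^2(\|\xi\|^2+6d).\tag{13}$$

Given $Z$, the Lebesgue density of $v$ on $\mathbb R^T$ is $(2\pi s^2)^{-k/2}\det(H)^{1/2}e^{-\|\xi\|^2/2}$. By (12) and (13), its density with respect to $\nu$, restricted to good states, is at most

$$b^de^{-n/2}s^{-n}\exp\big(-\|\bar Zv\|^2/(2s^2)\big).\tag{14}$$

This bound does not involve the rule.

*Step 3: joint density.* Fix times $\tau_0<\dots<\tau_m$ and vectors $v^0,\dots,v^m$. Let $V_i=\mathrm{span}(v^0,\dots,v^{i-1})$, with $V_0=\{0\}$.

Given the pattern, the vectors $\bar Z_{\tau_i}v^i$ are jointly Gaussian. Given the earlier ones, the entries of $\bar Z_{\tau_i}v^i$ are independent. Each has variance at least $\mathrm{dist}(v^i,V_i)^2$, because its row has been observed only through inner products with vectors of $V_i$.

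A Gaussian variable $\zeta$ with any mean and standard deviation $\sigma$ satisfies $\mathbb Ee^{-\zeta^2/(2s^2)}\le s/\sigma$. Multiply the bounds (14) and take expectations. We find that the joint density of the vectors $v_{\tau_0},\dots,v_{\tau_m}$ produced by the chain, restricted to good states, is at most

$$\prod_{i=0}^m\varphi_{V_i}(v^i).\tag{15}$$

*Step 4: contradiction.* Proposition 4 offers a number of scales that does not depend on $n$. So there is a fixed $\alpha\in[b,1/L]$ such that, along a subsequence, the good states in which $v$ has bottleneck $\alpha$ have probability bounded away from zero.

Let $m$ be a constant to be chosen. By Step 1, (13) and Proposition 3, the following event $\mathcal G$ has probability $e^{-o(n)}$: all states up to time $mK$ are good, every $v_t$ has bottleneck $\alpha$, and $|v_{t+1}-v_t|_\Gamma\le b$ at every step.

Let $\tau_0=0$. Given $V_i=\mathrm{span}(v_{\tau_0},\dots,v_{\tau_{i-1}})$, let $\tau_i$ be the first later time at which $\mathrm{dist}(v_t,V_i)\ge\alpha$. On $\mathcal G$, this distance is then at most $2\alpha$.

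We check that $\tau_i\le\tau_{i-1}+K$. Fix the earlier times and put $t=\tau_{i-1}+K$. Except with probability $e^{-cn}$, at least $n/2$ rows of $Z_t$ are independent of $V_i$, and $\|\bar Z_tx\|\ge c\|x\|$ for all $x\in V_i$. A good state has

$$\|\bar Z_t\|\le C,\qquad\|\bar Z_tv_t\|\le3s\sqrt n,\qquad\|v_t\|\ge\sqrt n/2.$$

These bounds force $\mathrm{dist}(v_t,V_i)\ge c>\alpha$ when $\delta$ is small. A union bound over the earlier times shows that all of $\tau_1,\dots,\tau_m$ exist on $\mathcal G$, outside an exponentially unlikely event.

Now integrate (15), starting with the last vector. By Proposition 5, each of $v^m,\dots,v^1$ contributes at most $n^{O(1)}e^{-d}$. The vector $v^0$ contributes at most $C^n$, since both $\nu(\mathcal V)$ and the supremum of $\varphi_{\{0\}}$ on $\mathcal V$ are at most $C^n$. Summing over the times, we obtain

$$\mathbb P(\mathcal G)\le n^{O(1)}\big(e^{-cn}+C^ne^{-md}\big).$$

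If $m$ is a large multiple of $1/\delta$, this contradicts $\mathbb P(\mathcal G)=e^{-o(n)}$. □

### 4.3. Forward selection

Let $\theta=L^{-2}$ and $\delta_l=L^{-2}(1-\theta)^l$. Let $J$ be the largest index with $\delta_J\ge2\delta$, so that $J\theta=L-O(\ln L)$. Define thresholds $t_l$ by

$$\mathbb P\big(\mathcal N(0,1)\ge t_l\big)=J\theta\delta_l/(\gamma-1).$$

Gaussian tail bounds give $t_l^2=2l\theta+O(\ln L)$.

**Algorithm 1** Forward selection in batches.

1. Let $S$ consist of the first $\lfloor(1-\delta_0)n\rfloor$ variables.
2. Form disjoint batches $B_0,\dots,B_{J-1}$, each of size $\lfloor(p-n)/J\rfloor$, from the last $p-n$ variables.
3. For $l=0,\dots,J-1$, let $e_l$ be the residual of $y$ on $S$, scaled to unit length. Add to $S$ every $j\in B_l$ with $x_j'e_l\ge t_l$.
4. Return $S$.

*Proof of Theorem 3(ii).* *Fit.* Batch $B_l$ is independent of the earlier stages. So stage $l$ adds $j_l=(\theta\delta_l+o_P(1))n$ variables, and starts with a residual space of dimension $d_l=(\delta_l+o_P(1))n$. In particular, whp the final size is at most $(1-\delta)n$.

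Consider the sum of the added columns, divided by $\sqrt{j_l}$. Its component along $e_l$ is at least $\sqrt{j_l}\,t_l$. Its other $d_l-1$ components in the residual space are standard Gaussian. Regression on this one vector already divides the RSS by at least $1+\theta t_l^2-o_P(1)$. The bound on the RSS follows from

$$\sum_{l<J}\ln(1+\theta t_l^2)=(J\theta)^2+O(L\ln L)=L^2+O(L\ln L).$$

*Test error.* Let $S_0$ be the initial model. The selected variables and their coefficients outside $S_0$ depend only on projections on $\mathrm{span}(X_{S_0})^\perp$. Condition on $X_{S_0}$ and these projections. The vector that remains to be fitted by $X_{S_0}$ is then isotropic Gaussian in $\mathrm{span}(X_{S_0})$, with variance at least 1. As in (3), the test error dominates $1+\chi^2_{|S_0|}/\chi^2_{n-|S_0|+1}=L^2+o_P(1)$.

*Stability.* First, $\mathbb E(x_j'e_l)^4\le C$ for all $j$ and $l$. The score is zero for a selected variable, and standard Gaussian for one not yet examined. A variable rejected at stage $i$ has been used only through its standard Gaussian score $x_j'e_i$, and its orthogonal component is still conditionally Gaussian. By Cauchy–Schwarz, $\|X_T'e_l\|^2=o_P(n)$ for any random set $T$ of size $o_P(n)$.

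Now replace a random row $I$, and use tildes for the second run. Suppose that $|S\triangle\tilde S|=o_P(n)$ before stage $l$. Let $W$ be $X_{S\cup\tilde S}$ with one extra column, equal to $\sqrt n$ times the $I$th coordinate vector. The residual $r^*$ of $y$ on $W$ is the same for both datasets.

Proposition 1, applied without row $I$, shows that $\sigma_{\min}(W)/\sqrt n$ is bounded below whp. Also $\|W'e_l\|=o_P(\sqrt n)$, by the preceding bound and because $I$ is uniform. So the current residual $r$ satisfies $\|r-r^*\|=o_P(\|r\|)$. The same holds for $\tilde r$, and hence $\|e_l-\tilde e_l\|=o_P(1)$.

The two scores of each variable in $B_l$ are therefore Gaussian with correlation $1-o_P(1)$, and the two selections differ in $o_P(n)$ variables. Induction over the $J$ stages completes the proof. □

**Corollary 1.** *Let $\gamma>1$. Consider (1) with*

$$g(k)=\exp\Big(-\lambda\ln^2\frac n{n-k}\Big),$$

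*restricted to $k\le(1-\delta)n$ for an arbitrary fixed $\delta>0$. If $\lambda>1$, there is $C_0$, independent of $\delta$, such that for every stable rule, whp the output is not accepted or has test error at most $C_0$. If $0\le\lambda<1$ and $\Gamma=I$, no such constant exists.*

*Proof.* Let $\lambda>1$. Whp, every accepted model with $n-|S|\in[\delta'n,2\delta'n]$ has

$$\mathrm{RSS}(S)\le2\kappa n\exp\big(-\lambda\ln^2(1/(2\delta'))\big).$$

Theorem 3(i) excludes this for each $\delta'$ below a constant $\delta_1(\lambda,\gamma,\kappa)$. Apply it to the finitely many values $\delta'=2^i\delta\le\delta_1$, and then use (5). If $\lambda<1$ and $\delta$ is small, the output of Algorithm 1 is whp accepted and has test error at least $L^2/2$. □

### 4.4. Comparison with existing results

*Minimal penalties.* Birgé and Massart (2007) identify minimal penalties when the variance is known. Baraud et al. (2009) treat unknown variance, with sufficient penalties based on the number of candidate models and overfitting results for penalties that are too small. Leeb (2008) analyzes Gaussian random designs with subexponentially many candidates.

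Theorem 1(i) is a union bound in this tradition. What is new is the matching converse for correlated designs and arbitrary bounded signals, and the dependence of the critical penalty on the search procedure. The second moment argument is modeled on that of Karmarkar et al. (1986) for number partitioning.

*Sparse approximation.* Nakanishi-Ohno et al. (2016) compare exhaustive and greedy search in random overcomplete bases, using replica calculations and simulation. Theorem 3 gives a rigorous limit for all stable methods. The use of a fresh batch of columns at each stage follows Venkataramanan et al. (2014).

*Algorithmic barriers.* Our lower bounds belong to the overlap gap method of Gamarnik and Sudan (2017). The selection of successive solutions along a path follows Wein (2022) and Bresler and Huang (2021). Gamarnik and Zadik (2022) establish an overlap gap in regression with binary coefficients and sparse models.

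With real coefficients, the obstruction can occur at any of many scales, which is why Propositions 4 and 5 are needed. A scale-by-scale obstruction also determines the threshold of Addario-Berry and Maillard (2020) in the continuous random energy model.

## 5. Conclusion

Exact minimization of AICc keeps the test error bounded for $p/n$ below $1.542\ldots$ and breaks down above it. Stable search avoids this breakdown at every ratio $p/n$. Its critical penalty grows like the squared logarithm of $n/(n-k)$, whereas that of exact search grows linearly.

These results concern whether the test error stays bounded, and they do not say that it is near optimal. Stability is also different from polynomial running time. We have not shown that classical stepwise regression or a time-limited branch-and-bound method is stable, and it remains open whether every polynomial-time method obeys Theorem 3(i).
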